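# Exponential Stabilization for Itô Stochastic Systems with an Arbitrary Matrix of Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear Itô systems with state- and control-dependent noise in which input $i$ can respond to Brownian motion $j$ only after a delay $h_{ij}$. The Brownian motions are independent and are observed directly. The delays are arbitrary finite constants, so the information of the controllers need not be nested. Mean-square stabilizability at a prescribed rate is shown to be equivalent to the solvability of one Riccati equation, and to the feasibility of finitely many linear matrix inequalities (LMIs) on a sufficiently fine grid. For networks of scalar noisy channels we obtain two explicit criteria. If the plant is antistable and the delays satisfy the triangle inequality, one scalar unknown per channel suffices. If the plant is scalar, the threshold for any delays is the pressure of a gas of hard rods, and deciding stabilizability is NP-hard. Rescaling the noise by $\sqrt{p-1}$ gives two-sided tests for every moment of order $p>1$. For the multiple-input-delay system of Xu and Zhang, the results replace two separate conditions by one exact condition and correct the necessary one.

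*Key words:* Itô stochastic system, multiple delays, non-nested information, stabilization, Riccati equation.

## 1 Introduction

Commands sent over a network arrive late and with a random gain. For deterministic plants, input delays can be removed by prediction [2]. For delay-free plants with multiplicative noise, stabilizability is decided by a Riccati equation or an LMI [3]. When both effects are present, the noise created by a command cannot be counteracted until the delay has elapsed, and stabilization may become impossible.

Exact conditions are available for several delay structures. Zhang and Xu [4] treated a single input delay. Wang, Zhang and Xie [5] treated two channels, one of them delayed. In discrete time, channels with distinct delays were studied in [6], controllers with different observation delays in [8], and delayed inputs with control-dependent noise in [7]. Xu and Zhang [1] considered an Itô system in which one input acts through several delays and the noise depends only on the control. They gave a necessary condition in terms of one modified Riccati equation and a sufficient condition in terms of another. In all these works the information sets are ordered by inclusion. General delay patterns have been solved for additive noise [9], where the noise does not affect stabilizability.

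This paper allows a separate delay for each pair of an input and a noise. The contribution has three parts.

1. Theorem 1 gives necessary and sufficient Riccati and LMI conditions for each decay rate, for any delay matrix and with state-dependent noise. Necessity holds against all admissible controls, including nonlinear ones. The system of [1] is a special case (Corollary 1), and Example 1 shows that Theorem 3 of [1] is false as stated.
2. Theorems 2 and 3 give explicit criteria for networks of scalar channels. The first concerns antistable plants whose delays satisfy the triangle inequality. The second concerns scalar plants with arbitrary delays, and it implies NP-hardness.
3. Theorem 4 gives two-sided tests for all moments of order $p>1$.

The method is to expand the state in Wiener chaos and to record, for each term, how long each controller must still wait before it can act on that term. We write the chaos in Guichardet's form [13]. Sorting noise according to who knows it is the idea of [9], and a link between decentralized control and jump systems appears in [10].

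Section 2 states the problem and Section 3 reduces it to a family of ordinary differential equations. Section 4 contains the results and Section 5 concludes. Longer proofs are in the appendices.

**Notation.** A prime denotes transposition, $\operatorname{He}M=M+M'$, $|x|_P^2=x'Px$, and $A_\alpha=A+\frac\alpha2I$. The vector of ones is $\mathbf 1$. On vectors, the order, the maximum $\vee$, the positive part and rounding act componentwise. The norm of $L^p$ is $\|\cdot\|_p$. The letter $c$ denotes positive constants that may change from line to line.

## 2 Problem Formulation

Let $w_1,\dots,w_r$ be independent standard Brownian motions with augmented natural filtration $\mathcal F_t$. Consider

$$dy=(Ay+Bu)\,dt+\sum_{j=1}^r(C_jy+D_ju)\,dw_j,\qquad y(0)=y_0\in\mathbb R^n,\tag{1}$$

where $u$ consists of $m$ vector blocks $u_1,\dots,u_m$. Let $H=(h_{ij})\in[0,\infty)^{m\times r}$ have columns $H_j$, and put $\bar h_i=\max_jh_{ij}$. Controller $i$ knows $y_0$ and the augmented $\sigma$-field

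$$\mathcal F^i_t=\sigma\{w_j(s):0\le s\le t-h_{ij},\ 1\le j\le r\}.$$

Fix $L>\max_{i,j}h_{ij}$ and put $\mathcal T=[0,L]^m$. A *control* is a progressively measurable process with $E\int_0^T|u|^2dt<\infty$ for all $T$. For $\rho\in\mathcal T$, let $\mathcal U(\rho)$ be the set of controls such that, for almost every $t$, the block $u_i(t)$ is $\mathcal F_t^i$-measurable and vanishes if $t<\rho_i$.

*Remark 1.* The model contains the following systems.

(i) Channels with input delays, $u_i(t)=v_i(t-h_i)$ with $v$ adapted, correspond to $h_{ij}=h_i$. A zero input history corresponds to $\rho=\bar h$.

(ii) The system of [1] is

$$dx(t)=\Big(Ax(t)+\sum_jB_ju(t-h_j)\Big)dt+\sum_j\bar B_ju(t-h_j)\,dw_j(t).\tag{2}$$

By [1, Lemma 1], the process

$$y(t)=x(t)+\sum_j\int_t^{t+h_j}e^{A(t-s)}\big(B_ju(s-h_j)\,ds+\bar B_ju(s-h_j)\,dw_j(s)\big)\tag{3}$$

satisfies (1), driven by $\tilde w_j(t)=w_j(t+h_j)-w_j(h_j)$. Here $m=1$, $B=\sum_je^{-Ah_j}B_j$, $C_j=0$, $D_j=e^{-Ah_j}\bar B_j$ and $h_{1j}=h_j$.

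(iii) A network of $m$ scalar channels with random gains is described by

$$dy=Ay\,dt+\sum_{j=1}^mu_j\,(b_j\,dt+\bar b_j\,dw_j),\qquad b_j,\bar b_j\in\mathbb R^n.\tag{4}$$

Here $h_{ij}$ is the time needed to report the gain of channel $j$ to controller $i$, plus the transmission time of that controller's command. The fields $\mathcal F^i_t$ are in general not nested.

**Definition 1.** Let $\alpha\ge0$. System (1) is *$\alpha$-stabilizable* if for every $y_0$ some $u\in\mathcal U(\bar h)$ gives $e^{\alpha t}E|y(t)|^2\to0$.

The definition prescribes neither the form nor the decay of the control.

*Problem.* Find necessary and sufficient conditions for $\alpha$-stabilizability, together with a stabilizing feedback.

We first turn the measurability constraints into pointwise constraints on chaos kernels. We then derive an energy identity, from which the Riccati and LMI conditions follow.

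## 3 Reduction to a family of delay-free systems

### 3.1 Kernels and waiting vectors

A *configuration* is a finite sequence $\sigma=((s_1,j_1),\dots,(s_k,j_k))$ with $0<s_1<\dots<s_k$ and marks $j_l\in\{1,\dots,r\}$. Write $|\sigma|=k$, $t_\sigma=s_k$ and $t_\emptyset=0$. Appending a point $(s,j)$ with $s>t_\sigma$ gives the configuration $\sigma(s,j)$.

Let $\Gamma$ be the set of configurations and $\Gamma_t=\{\sigma:t_\sigma\le t\}$. Let $\mu$ be Lebesgue measure in the times and counting measure in the marks, with $\mu\{\emptyset\}=1$. For nonnegative or integrable $f$,

$$\int_{\Gamma_t\setminus\Gamma_{t_0}}f\,d\mu=\sum_j\int_{t_0}^t\int_{\Gamma_s}f(\sigma(s,j))\,\mu(d\sigma)\,ds.\tag{5}$$

By the Wiener–Itô theorem [12, Ch. 1], each $\xi\in L^2(\mathcal F_\infty)$ has a unique expansion

$$\xi=\sum_{k\ge0}\sum_{j_1,\dots,j_k}\int_{s_1<\dots<s_k}\hat\xi(\sigma)\,dw_{j_1}(s_1)\cdots dw_{j_k}(s_k),$$

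and $\xi\mapsto\hat\xi$ is unitary onto $L^2(\Gamma,\mu)$. We use two standard properties.

* **(F1)** Conditioning on $\{w_j(s):s\le t_j,\ 1\le j\le r\}$ multiplies $\hat\xi(\sigma)$ by the indicator that every $(s,j)\in\sigma$ has $s\le t_j$.
* **(F2)** The kernel of $\sum_j\int_{t_0}^tg_j\,dw_j$ equals $\hat g_j(s,\sigma)$ at $\sigma(s,j)$ for $t_0<s\le t$, and is zero elsewhere.

Controls, up to null sets, thus correspond to locally square-integrable kernels $\hat u(t,\sigma)$ supported on $\sigma\in\Gamma_t$.

Given $\rho\in\mathcal T$ and $t\ge t_\sigma$, define the *waiting vector* $\tau(t,\sigma)\in\mathcal T$ by

$$\tau_i(t,\sigma)=\max\Big\{0,\ \rho_i-t,\ \max_{(s,j)\in\sigma}(s+h_{ij}-t)\Big\}.$$

With $\phi_s\tau=(\tau-s\mathbf 1)^+$, it satisfies

$$\tau(t+s,\sigma)=\phi_s\tau(t,\sigma),\qquad\tau(s,\sigma(s,j))=\tau(s,\sigma)\vee H_j.\tag{6}$$

Let $\Lambda(\tau)$ be the orthogonal projection onto the input blocks $i$ with $\tau_i=0$.

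**Lemma 1.** *A control belongs to $\mathcal U(\rho)$ if and only if $\hat u(t,\sigma)=\Lambda(\tau(t,\sigma))\hat u(t,\sigma)$ almost everywhere. If $y$ solves (1) from $y(t_0)\in L^2(\mathcal F_{t_0})$, then its kernel has a version satisfying, almost everywhere,*

$$\partial_t\hat y(t,\sigma)=A\hat y(t,\sigma)+B\hat u(t,\sigma),\qquad t>t_0\vee t_\sigma,\tag{7}$$

$$\hat y(s,\sigma(s,j))=C_j\hat y(s,\sigma)+D_j\hat u(s,\sigma),\qquad s>t_0\vee t_\sigma,\tag{8}$$

*with $\hat y(\cdot,\sigma)$ absolutely continuous.*

*Proof.* The first assertion is (F1). For the second, put $g_j=C_jy+D_ju$ and apply (F2) to the variation-of-constants formula. For $\sigma\in\Gamma_t$ and $t_1=t_0\vee t_\sigma$, this gives

$$\hat y(t,\sigma)=e^{A(t-t_1)}\eta(\sigma)+\int_{t_1}^te^{A(t-s)}B\hat u(s,\sigma)\,ds.$$

Here $\eta$ is the kernel of $y(t_0)$ on $\Gamma_{t_0}$, and $\eta(\sigma(s,j))=\hat g_j(s,\sigma)$ for $s>t_0$. The right side is the required version. ∎

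A *gain* is a bounded Borel matrix function $K$ on $\mathcal T$ with $K=\Lambda K$. It defines the feedback

$$\hat u(t,\sigma)=K(\tau(t,\sigma))\,\hat y(t,\sigma).\tag{9}$$

The maps $y(t)\mapsto u(t)$ are linear and uniformly bounded on $L^2(\mathcal F_t)$. Picard iteration therefore gives a unique closed-loop solution, and its control is admissible by Lemma 1.

*Remark 2.* For $t\ge L$, restricting a kernel to $\{\sigma\in\Gamma_t:\tau(t,\sigma)\le\theta\}$ amounts to conditioning on $\mathcal F_t\cap\bigcap_i\mathcal F^i_{t+\theta_i}$. So (9) is an integral of $K$ against conditional expectations of the state. For $m=1$ it reduces to $u(t)=K(0)E[y(t)\mid\mathcal F_t^1]$, the form used in [1].

### 3.2 An energy identity

For bounded Borel symmetric matrix functions $P,Q$ on $\mathcal T$, we write $\mathcal DP=Q$ if

$$P(\tau)=P(\phi_t\tau)+\int_0^tQ(\phi_s\tau)\,ds\qquad\text{for all }\tau\in\mathcal T,\ t\ge0.$$

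This forces $Q(0)=0$. Throughout, $P_j(\tau)=P(\tau\vee H_j)$.

**Lemma 2.** *Let $\mathcal DP=Q$ and $V(t)=\int_{\Gamma_t}|\hat y(t,\sigma)|^2_{P(\tau(t,\sigma))}\mu(d\sigma)$. Along any solution of (1),*

$$V(t)-V(t_0)=\int_{t_0}^t\int_{\Gamma_s}\Big[2\hat y'P(A\hat y+B\hat u)-\hat y'Q\hat y+\sum_j|C_j\hat y+D_j\hat u|^2_{P_j}\Big]d\mu\,ds,$$

*where the matrix functions are evaluated at $\tau(s,\sigma)$.*

*Proof.* For fixed $\sigma$, differentiate $|\hat y|_P^2$ on $[t_0\vee t_\sigma,t]$ using (6) and (7). This produces the first two terms. Integrate over $\sigma\in\Gamma_t$; local square integrability justifies Fubini's theorem. The values at the left endpoints contribute $V(t_0)$ on $\Gamma_{t_0}$. On $\Gamma_t\setminus\Gamma_{t_0}$ they contribute the last term, by (5), (6) and (8). ∎

**Lemma 3.** *Let $\mathcal T_0\subset\mathcal T$ contain $L\mathbf 1$ and be invariant under all maps $\phi_t$ and $\tau\mapsto\tau\vee H_j$. Let $X\ge cI$, $\mathcal DX=Q$, and let $Y$ be a gain. If for some $\beta>\alpha$*

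$$\mathcal L_\beta:=Q+\operatorname{He}(A_\beta X+BY)+\sum_j(C_jX+D_jY)'X_j^{-1}(C_jX+D_jY)\le0\quad\text{on }\mathcal T_0,$$

*then (1) is $\alpha$-stabilizable.*

*Proof.* Put $P=X^{-1}$, so that $\mathcal DP=-PQP$. Use (9) with $K=YP$ and $\rho=L\mathbf 1$. By (6), all waiting vectors lie in $\mathcal T_0$. The pair $e^{\beta t/2}(y,u)$ solves (1) with $A_\beta$ in place of $A$. For this pair, the integrand in Lemma 2 is the quadratic form of $P\mathcal L_\beta P\le0$. Hence $e^{\beta t}E|y(t)|^2$ is bounded. ∎

Lemmas 1–3 use only $h_{ij}\le L$.

## 4 Solution to the *Problem*

### 4.1 Arbitrary delay matrices

For functions $P,S\ge0$ on $\mathcal T$, define

$$M=\Lambda\Big(B'P+\sum_jD_j'S_jC_j\Big),\qquad\Omega=I+\Lambda\Big(\sum_jD_j'S_jD_j\Big)\Lambda,$$

$$\mathcal R[P,S]=\operatorname{He}(PA_\alpha)+I+\sum_jC_j'S_jC_j-M'\Omega^{-1}M.$$

The Riccati equation and its gain are

$$\mathcal DP=\mathcal R[P,P],\qquad K=-\Omega^{-1}M\quad(\text{with }S=P).\tag{10}$$

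Next, for an integer $N\ge1$, put $\delta=L/N$ and $G_j=\lfloor H_j/\delta\rfloor+\mathbf 1$. For $\ell\in\{0,\dots,N\}^m$, put $\ell^-=(\ell-\mathbf 1)^+$ and introduce unknown matrices $X_\ell>0$ and $Y_\ell=\Lambda(\delta\ell)Y_\ell$. For all $\ell$ and all integer vectors $k$ with $\ell^-\le k\le\ell$, require

$$\begin{pmatrix}\delta^{-1}(X_\ell-X_{\ell^-})+\operatorname{He}(A_\alpha X_k+BY_\ell)&F_{k\ell}'\\F_{k\ell}&-\operatorname{diag}_j(X_{k\vee G_j})\end{pmatrix}<0,\tag{11}$$

where $F_{k\ell}$ stacks the matrices $C_jX_k+D_jY_\ell$. There are $(2N+1)^m$ such inequalities.

**Theorem 1.** *For every delay matrix $H$ and every $\alpha\ge0$, the following are equivalent.*

*(a) System (1) is $\alpha$-stabilizable.*

*(b) There are a gain $K$ and $c,\varepsilon>0$ such that, under (9),*

$$E\big(|y(t)|^2+|u(t)|^2\big)\le ce^{-(\alpha+\varepsilon)(t-t_0)}E|y(t_0)|^2$$

*for all $\rho\in\mathcal T$, all $t\ge t_0\ge0$ and all $y(t_0)\in L^2(\mathcal F_{t_0})$.*

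*(c) Equation (10) has a bounded Borel solution $P\ge0$.*

*(d) The LMIs (11) are feasible for some $N$.*

*(e) The LMIs (11) are feasible for all large $N$.*

*In this case the solution in (c) is unique, positive definite and Lipschitz, and the gain in (10) satisfies (b). The system is also $\alpha$-stabilizable for all delay matrices near $H$.*

*Proof.* See Appendix A.

In particular, asymptotic stabilizability implies exponential stabilizability, and (11) determines the supremum of the achievable decay rates.

### 4.2 One input with multiple delays

For system (2), let $B=\sum_je^{-Ah_j}B_j$ and define

$$z(t)=x(t)+\sum_j\int_{t-h_j}^te^{A(t-s-h_j)}B_ju(s)\,ds,$$

$$R=I+\sum_j\int_0^{h_j}e^{\alpha(h_j-s)}\bar B_j'e^{-A's}e^{-As}\bar B_j\,ds.$$

**Corollary 1.** *For system (2) and $\alpha\ge0$, the following are equivalent.*

*(i) For zero input history and every $x(0)$, some adapted control gives $e^{\alpha t}E(|x(t)|^2+|u(t)|^2)\to0$.*

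*(ii) Some feedback $u=Kz$ achieves this for every initial state and every square-integrable input history.*

*(iii) There is $P>0$ with*

$$A'P+PA+\alpha P+I-PB\Big(R+\sum_je^{\alpha h_j}\bar B_j'P\bar B_j\Big)^{-1}B'P=0.$$

*(iv) There are $X>0$ and $Y$ with*

$$\operatorname{He}(A_\alpha X+BY)+\sum_je^{\alpha h_j}Y'\bar B_j'X^{-1}\bar B_jY<0.$$

*Proof.* See Appendix B.

This is a delay-free test of the type in [3]. Related discrete-time results are in [7].

**Example 1.** Take the scalar system (2) with $A=\frac12$, delays $0$ and $2\ln2$, and all $B_j=\bar B_j=1$. Then $B=\frac32$. With $X=1$, $Y=-\frac34$ and $\alpha=0$, the left side of (iv) equals $-\frac18$. So the system is exponentially stabilizable in the sense of [1].

Theorem 3 of [1], in its arXiv version, then asserts that some $\hat P>0$ satisfies

$$\Pi=\hat P+1,\qquad P=\hat P+3\Pi,\qquad\Pi=\frac{\frac94\hat P^2}{1+\frac54P}.$$

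The first two equations give $P>4\hat P$. The third then gives $\Pi<\frac9{20}\hat P$, contradicting the first. The discrepancy arises because [1] weights every noise by $P(\max_jh_j)$, whereas (10) weights noise $j$ by $P(h_j)$.

### 4.3 Explicit criteria for networks

When all eigenvalues of $A_\alpha$ have positive real part, define

$$W_i(h)=\int_h^\infty e^{-A_\alpha t}b_ib_i'e^{-A_\alpha't}\,dt.$$

**Theorem 2.** *Suppose that all eigenvalues of $A_\alpha$ have positive real part and that $h_{ik}\le h_{ij}+h_{jk}$ for all $i,j,k$. Then (4) is $\alpha$-stabilizable if and only if there are numbers $q_1,\dots,q_m>0$ with*

$$\sum_{i=1}^mq_iW_i(h_{ij})>q_j\bar b_j\bar b_j',\qquad j=1,\dots,m.\tag{12}$$

*Proof.* See Appendix C.

The triangle inequality holds when $h_{ij}=h_i$, and when reports travel along shortest paths. Its role in additive-noise problems is known from [11].

Now drop the triangle inequality. Let $n=1$, $A=a$ and $\bar b_j\ne0$, and put $\gamma_j=b_j^2/\bar b_j^2$. Call a configuration *allowed* if $s'-s\ge h_{ij}$ whenever it contains a point $(s,j)$ and a later point $(s',i)$. Define

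$$Z(T)=\int_{\Gamma_T}1_{\{\sigma\text{ allowed}\}}\prod_{(s,j)\in\sigma}\gamma_j\ \mu(d\sigma).$$

Splitting a configuration at time $T$ gives $Z(T+T')\le Z(T)Z(T')$. Also $1\le Z(T)\le e^{T\sum_j\gamma_j}$. By subadditivity,

$$\kappa(H):=\lim_{T\to\infty}\frac{\ln Z(T)}T=\inf_{T>0}\frac{\ln Z(T)}T.$$

This is the pressure of a mixture of hard rods with activities $\gamma_j$. The case of one species is Tonks' gas [16].

**Theorem 3.** *For $n=1$, $\bar b_j\neq0$ and any $H$, system (4) satisfies*

$$\min_{u\in\mathcal U(0)}E|y(T)|^2=\frac{e^{2aT}y_0^2}{Z(T)}.\tag{13}$$

*It is $\alpha$-stabilizable if and only if $2a+\alpha<\kappa(H)$.*

*Proof.* See Appendix D.

**Example 2.** For one channel, Theorems 2 and 3 show that $\kappa e^{\kappa h}=\gamma$, the threshold familiar from channels with a signal-to-noise constraint [18]. Now let $h_{ij}=0$ for $i\ne j$, with arbitrary $h_{jj}$. Then $Z$ factorizes over the channels, so

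$$\kappa(H)=\sum_j\kappa_j,\qquad\kappa_je^{\kappa_jh_{jj}}=\gamma_j.$$

**Corollary 2.** *Deciding $0$-stabilizability of (4) from rational data is NP-hard, even for $n=1$.*

*Proof.* Take a graph on $m$ vertices with independence number $\iota$. Put $b_j=\bar b_j=1$. Put $h_{ij}=2m$ if $i$ and $j$ are adjacent, and $h_{ij}=0$ otherwise.

Every configuration whose marks lie in an independent set is allowed, so $Z(T)\ge e^{\iota T}$. Conversely, the marks of an allowed configuration in $\Gamma_{2m}$ form an independent set, so $Z(2m)\le2^me^{2m\iota}$. Hence

$$\iota\le\kappa(H)\le\iota+\tfrac12\ln2<\iota+\tfrac12.$$

For an integer $k$, take $2a=k-\frac12$. The system is then $0$-stabilizable exactly when $\iota\ge k$, and deciding this is NP-hard. ∎

### 4.4 Moments of other orders

For $p>1$, call (1) *$(p,\alpha)$-stabilizable* if for every $y_0$ some $u\in\mathcal U(\bar h)$ gives $e^{\alpha t/2}\|y(t)\|_p\to0$. Let $\Sigma(\lambda)$ denote (1) with every $C_j$ and $D_j$ multiplied by $\lambda$.

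**Theorem 4.** *Let $p>1$, $\lambda_+=\max\{1,\sqrt{p-1}\}$ and $\lambda_-=\min\{1,\sqrt{p-1}\}$. For every $H$ and $\alpha\ge0$,*

$$\Sigma(\lambda_+)\text{ is }\alpha\text{-stabilizable}\ \Longrightarrow\ (1)\text{ is }(p,\alpha)\text{-stabilizable}\ \Longrightarrow\ \Sigma(\lambda_-)\text{ is }\alpha\text{-stabilizable}.$$

*The factor $\sqrt{p-1}$ cannot be improved uniformly over all systems and delays.*

*Proof.* See Appendix E.

Both outer conditions are characterized by Theorem 1. The proof uses Nelson's inequality [14], in the way that Lê [15] used it to compare moments of stochastic heat equations.

## 5 Conclusions

Mean-square stabilizability under an arbitrary matrix of finite constant delays has been characterized by one Riccati equation and by finitely many LMIs. Explicit criteria were obtained for two classes of networks, and the criterion of [1] was corrected and made exact.

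The results assume that the controllers observe the noises. They do not cover state-dependent noise combined with one input acting through several delays. We have no a priori bound on the grid size $N$, and for $p\ne2$ the tests are two-sided bounds rather than an equivalence.

## A Proof of Theorem 1

Replacing $(y,u)$ by $e^{\alpha t/2}(y,u)$ replaces $A$ by $A_\alpha$, so we may assume $\alpha=0$. Put

$$J(u)=E\int_0^\infty(|y|^2+|u|^2)\,dt.$$

The implications (b)⇒(a) and (e)⇒(d) are immediate.

### A.1 (a) implies (c)

*Step 1: a control of finite cost.* By (a), there are $T>0$ and controls in $\mathcal U(\bar h)$ whose trajectories $y^1,\dots,y^n$, started from the standard basis vectors, satisfy

$$\sum_{k=1}^nE|y^k(T)|^2\le\tfrac12.\tag{A.1}$$

This is the only consequence of (a) that we use. Let $U(t)$ be the matrix whose columns are these controls. Put $t_k=L+kT$, and let $U^{(k)}$ be the same functional of the increments $w(t_k+\cdot)-w(t_k)$. Define

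$$u=0\ \text{ on }[0,L),\qquad u(t)=U^{(k)}(t-t_k)\,y(t_k)\ \text{ on }[t_k,t_{k+1}).$$

On $[t_k,t_{k+1})$, block $i$ vanishes before time $t_k+\bar h_i$. From that time on, $\mathcal F_{t_k}\subset\mathcal F^i_t$. Hence $u\in\mathcal U(\rho)$ for every $\rho\in\mathcal T$.

Independence of increments and (A.1) give $E|y(t_{k+1})|^2\le\frac12E|y(t_k)|^2$. The cost on $[t_k,t_{k+1})$ is at most $cE|y(t_k)|^2$. Therefore

$$J(u)\le c|y_0|^2.\tag{A.2}$$

Taking expectations in (1) gives a square-integrable deterministic state and control for every $y_0$. So $(A,B)$ is stabilizable.

*Step 2: a deterministic problem.* Let $S\ge0$ be bounded and Borel. Define $\eta_0'(\Psi S)(\tau)\eta_0$ as the minimum of

$$\int_0^\infty\Big(|\eta|^2+|v|^2+\sum_j|C_j\eta+D_jv|^2_{S_j(\phi_t\tau)}\Big)dt$$

subject to $\dot\eta=A\eta+Bv$, $\eta(0)=\eta_0$ and $v(t)=\Lambda(\phi_t\tau)v(t)$.

For $t\ge L$ this is a time-invariant, stabilizable linear quadratic problem with positive definite cost. By the classical theory, its value $(\Psi S)(0)$ solves the algebraic Riccati equation. On $[0,L]$, the value $(\Psi S)(\phi_t\tau)$ solves the differential Riccati equation with that terminal value. The coefficients are bounded and jointly Borel in $(t,\tau)$. Thus $\Psi S$ is bounded and Borel, and

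$$\mathcal D(\Psi S)=\mathcal R[\Psi S,S].\tag{A.3}$$

The map $\Psi$ is monotone, so the sequence $S^0=0$, $S^{k+1}=\Psi S^k$ is nondecreasing.

*Step 3: a uniform bound.* Fix $\rho$ and use the control of Step 1. Let $J_k$ be the part of $J(u)$ carried by configurations with $|\sigma|=k$, and put

$$a_k(S)=\int_{|\sigma|=k}|\hat y(t_\sigma,\sigma)|^2_{S(\tau(t_\sigma,\sigma))}\,\mu(d\sigma).$$

By Lemma 1, for almost every $\sigma$ the pair $(\hat y,\hat u)(t_\sigma+\cdot,\sigma)$ is feasible in Step 2 with $\tau=\tau(t_\sigma,\sigma)$. Its cost is therefore at least the minimum. Integrating over $|\sigma|=k$ and using (5), (6) and (8) gives

$$a_k(\Psi S)\le J_k+a_{k+1}(S).$$

Iterating and using (A.2), we obtain

$$y_0'S^k(\rho)y_0=a_0(S^k)\le J_0+\dots+J_{k-1}\le c|y_0|^2.$$

So $S^k$ converges pointwise to a bounded Borel function $P\ge0$. Since $\Omega\ge I$, dominated convergence in the integral form of (A.3) yields (10).

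### A.2 (c) implies (b), and properties of the solution

The projection $\Lambda$ commutes with $\Omega$, so $K$ in (10) is a gain. For $v=\Lambda v$, completing the square gives

$$2y'P(Ay+Bv)+\sum_j|C_jy+D_jv|^2_{P_j}-y'\mathcal R[P,P]y=|v-Ky|_\Omega^2-|y|^2-|v|^2.\tag{A.4}$$

By Lemma 2, every admissible control satisfies

$$V(t)+E\int_{t_0}^t(|y|^2+|u|^2)\,ds=V(t_0)+\int_{t_0}^t\int_{\Gamma_s}|\hat u-K\hat y|_\Omega^2\,d\mu\,ds.\tag{A.5}$$

Under (9) the last term vanishes. Since $0\le V\le cE|y|^2$, we get $\dot V\le-\varepsilon V$ for some $\varepsilon>0$. For $t\ge t_0+1$ it follows that

$$\int_{t-1}^tE|y(s)|^2ds\le V(t-1)\le ce^{-\varepsilon(t-t_0)}E|y(t_0)|^2.$$

Gronwall's inequality gives $E|y(t)|^2\le cE|y(s)|^2$ whenever $t_0\le s\le t\le s+1$. Together with the boundedness of $K$, this proves (b).

If $J(u)<\infty$, then $\liminf_{t\to\infty}V(t)=0$. Hence (A.5) shows that

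$$y_0'P(\rho)y_0=\min_{u\in\mathcal U(\rho)}J(u).$$

So $P$ is unique, positive definite and nondecreasing in $\rho$.

If $|\tau-\tilde\tau|_\infty\le s$, then $\phi_s\tau\le\tilde\tau$, and therefore

$$P(\tilde\tau)\ge P(\phi_s\tau)\ge P(\tau)-csI.$$

Exchanging $\tau$ and $\tilde\tau$ shows that $P$ is Lipschitz. By compactness, $P\ge cI$.

### A.3 (c) implies (e)

Put $X=P^{-1}$, $Y=KX$ and $Q=-X\mathcal R[P,P]X$. Then $\mathcal DX=Q$, and (A.4) gives

$$\mathcal L_0=-X(I+K'K)X\le-cI.$$

Consider the block matrix with diagonal blocks $Q+\operatorname{He}(AX+BY)$ and $-\operatorname{diag}_j(X_j)$, whose lower left block stacks $C_jX+D_jY$. By the Schur complement, it is at most $-cI$ uniformly on $\mathcal T$.

Choose $X_\ell=X(\delta\ell)$ and $Y_\ell=Y(\delta\ell)$. For $0\le s<\delta$ we have $\Lambda(\phi_s(\delta\ell))=\Lambda(\delta\ell)$. Moreover, $Q$ is Lipschitz on each set where $\Lambda$ is constant. Consequently, uniformly in $\ell$ and $k$,

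$$\delta^{-1}(X_\ell-X_{\ell^-})=Q(\delta\ell)+O(\delta),$$

$$X_k=X(\delta\ell)+O(\delta),\qquad X_{k\vee G_j}=X(\delta\ell\vee H_j)+O(\delta).$$

The matrix in (11) thus differs by $O(\delta)$ from the block matrix above at $\tau=\delta\ell$. So (11) holds for all large $N$.

### A.4 (d) implies (a)

The finitely many strict inequalities (11) remain true with $A_\beta$ for some $\beta>0$. Put

$$\ell(\tau)=\lceil\tau/\delta\rceil,\qquad k(\tau,\theta)=\lfloor\tau/\delta+\theta\mathbf 1\rfloor\quad(0\le\theta<1).$$

Using the interpolation formula of [17], define

$$X(\tau)=\int_0^1X_{k(\tau,\theta)}\,d\theta,\qquad Y(\tau)=Y_{\ell(\tau)},\qquad Q(\tau)=\frac{X_{\ell(\tau)}-X_{\ell(\tau)^-}}\delta.$$

Then $X\ge cI$ and $Y$ is a gain. Also,

$$X(\phi_t\tau)=\int_{-t/\delta}^{1-t/\delta}X_{\lfloor\tau/\delta+\theta\mathbf 1\rfloor^+}\,d\theta.$$

This function is Lipschitz in $t$. Its derivative is $-Q(\phi_t\tau)$ whenever no coordinate of $(\tau-t\mathbf 1)/\delta$ is an integer. Hence $\mathcal DX=Q$.

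Next,

$$\ell(\tau)^-\le k(\tau,\theta)\le\ell(\tau),\qquad k(\tau\vee\delta G_j,\theta)=k(\tau,\theta)\vee G_j.$$

Average (11) over $\theta$ with $\ell=\ell(\tau)$ and $k=k(\tau,\theta)$, and take the Schur complement. This gives $\mathcal L_\beta\le0$ on $\mathcal T$ for the delay matrix with columns $\delta G_j$, whose entries are at most $L$.

Lemma 3 provides a stabilizing control for those delays, and this control is admissible for all smaller delays. Since $\delta G_j>H_j$ in every entry, we obtain (a) for $H$ and for all delay matrices near it. ∎

## B Proof of Corollary 1

**(i)⇒(iii).** By (3), the Cauchy–Schwarz inequality and the Itô isometry, $e^{\alpha t}E|y(t)|^2\to0$. Besides the delayed history of $\tilde w$, the control may depend on

$$\mathcal A=\sigma\{w_j(s):s\le h_j,\ 1\le j\le r\},$$

which is independent of $\tilde w$. Conditioning $(y,u)$ on $\tilde w$ removes this dependence. It preserves the linear equation (1) and, by Jensen's inequality, does not increase second moments. We thus obtain a stabilizing control in $\mathcal U(0)$ for every $y_0$.

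Since $C_j=0$, waiting until time $L$ leads to the deterministic state $e^{AL}y_0$, from which a time-shifted control can be used. So Theorem 1(a) holds.

For $\tau>0$, equation (10) is linear, with solution

$$P(\tau)=e^{A_\alpha'\tau}P(0)e^{A_\alpha\tau}+\int_0^\tau e^{A_\alpha's}e^{A_\alpha s}\,ds.$$

Substituting $D_j=e^{-Ah_j}\bar B_j$ gives

$$\Omega(0)=R+\sum_je^{\alpha h_j}\bar B_j'P(0)\bar B_j.$$

The equation $\mathcal R[P,P](0)=0$ is then (iii).

**(iii)⇒(iv).** Take $X=P^{-1}$ and $Y=-(R+\sum_je^{\alpha h_j}\bar B_j'P\bar B_j)^{-1}B'$. The left side of (iv) equals $-X^2-Y'RY<0$.

**(iv)⇒(ii).** The inequality remains true for some $\beta>\alpha$. Put $P=X^{-1}$ and $K=YP$. The predictor satisfies

$$dz=(Az+Bu)\,dt+\sum_j\bar B_ju(t-h_j)\,dw_j.$$

Under $u=Kz$, Itô's formula and (iv) show that

$$e^{\beta t}E|z(t)|_P^2+\sum_j\int_{t-h_j}^te^{\beta(s+h_j)}E|\bar B_ju(s)|_P^2\,ds$$

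is nonincreasing. Hence the second moments of $z$, $u$ and $x$ are $O(e^{-\beta t})$.

The implication (ii)⇒(i) is immediate. ∎

## C Proof of Theorem 2

Put

$$\mathcal T_0=\{\tau\in\mathcal T:\tau_k\le h_{ki}+\tau_i\text{ for all }i,k\}.$$

This set contains $L\mathbf 1$ and, by the triangle inequality, every $H_j$. It is closed under $\phi_t$ and under maxima. Moreover,

$$\tau\in\mathcal T_0,\ \tau_i=0\quad\Longrightarrow\quad\tau\vee H_i=H_i.\tag{C.1}$$

*Necessity.* Let $P$ solve (10), and put $q_i=(1+\bar b_i'P(H_i)\bar b_i)^{-1}$. Fix $j$ and let $X(t)=P(\phi_tH_j)^{-1}$. By (10) and (C.1),

$$\dot X=A_\alpha X+XA_\alpha'+X^2-\sum_{i:\,t\ge h_{ij}}q_ib_ib_i'.$$

Multiply by $e^{-A_\alpha t}$ on the left and by its transpose on the right, and integrate over $[0,\infty)$. Since $X$ is bounded and $X^2\ge0$,

$$P(H_j)^{-1}\le\sum_iq_iW_i(h_{ij}).$$

Finally, $q_j\bar b_j'P(H_j)\bar b_j<1$ is equivalent to $q_j\bar b_j\bar b_j'<P(H_j)^{-1}$. This proves (12).

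*Sufficiency.* By continuity, (12) remains true when $W_i$ is formed with $A_\beta$ for some $\beta>\alpha$. With these Gramians, put

$$X(\tau)=\sum_iq_iW_i(\tau_i).$$

Then $X(0)\ge X(H_1)>0$, and $X(\tau)\ge e^{-A_\beta L}X(0)e^{-A_\beta'L}>0$.

Write $E_i(h)=e^{-A_\beta h}b_ib_i'e^{-A_\beta'h}$. Direct differentiation gives

$$\mathcal DX=-\sum_{i:\,\tau_i>0}q_iE_i(\tau_i),\qquad\operatorname{He}(A_\beta X)=\sum_iq_iE_i(\tau_i).$$

Let row $i$ of $Y(\tau)$ be $-q_ib_i'$ if $\tau_i=0$, and zero otherwise. By (C.1), on $\mathcal T_0$ we have

$$\mathcal L_\beta=\sum_{i:\,\tau_i=0}q_i\big(q_i\bar b_i'X(H_i)^{-1}\bar b_i-1\big)b_ib_i'.$$

Every coefficient is negative by (12), so Lemma 3 applies. ∎

## D Proof of Theorem 3

Rescale the inputs so that $\bar b_j=1$ and $b_j^2=\gamma_j$. To prove (13), multiply $(y,u)$ by $e^{-at}$, so that $a=0$. Put $\eta(\emptyset)=y_0$ and $\eta(\sigma(s,j))=\hat u_j(s,\sigma)$. Lemma 1 gives

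$$\hat y(T,\sigma)=\eta(\sigma)+\sum_jb_j\int_{t_\sigma}^T\eta(\sigma(s,j))\,ds.\tag{D.1}$$

Admissibility means that $\eta(\sigma(s,j))=0$ when $\tau_j(s,\sigma)>0$. Also, $\sigma(s,j)$ is allowed exactly when $\sigma$ is allowed and $\tau_j(s,\sigma)=0$.

*Lower bound.* Define

$$\psi(\sigma)=1_{\{\sigma\text{ allowed}\}}\prod_{(s,j)\in\sigma}(-b_j).$$

Then $\int_{\Gamma_T}\psi^2d\mu=Z(T)$. For every admissible control,

$$b_j\psi(\sigma)\eta(\sigma(s,j))=-\psi(\sigma(s,j))\,\eta(\sigma(s,j)).$$

Multiply (D.1) by $\psi$ and integrate. By (5), all terms cancel except $\eta(\emptyset)$, so

$$\int_{\Gamma_T}\psi(\sigma)\,\hat y(T,\sigma)\,\mu(d\sigma)=y_0.\tag{D.2}$$

The Cauchy–Schwarz inequality gives $E|y(T)|^2\ge y_0^2/Z(T)$.

*Attainment.* For an allowed $\sigma\in\Gamma_T$, let $\zeta(\sigma)$ be the total weight of its allowed continuations up to time $T$. Each added point $(s,j)$ has weight $\gamma_j$, and the empty continuation has weight $1$. Put $\zeta=0$ on configurations that are not allowed. Then $\zeta$ is bounded and $\zeta(\emptyset)=Z(T)$. For allowed $\sigma$, separating the first added point gives

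$$\zeta(\sigma)=1+\sum_j\gamma_j\int_{t_\sigma}^T\zeta(\sigma(s,j))\,ds.$$

The choice $\eta=y_0\psi\zeta/Z(T)$ therefore defines an admissible control. By (D.1), it gives $\hat y(T,\cdot)=y_0\psi/Z(T)$, which attains the bound. This proves (13).

*Threshold.* Return to general $a$. If the system is $\alpha$-stabilizable, then Theorem 1(b) with $\rho=0$ and (13) give $e^{(2a+\alpha+\varepsilon)T}\le cZ(T)$. Hence $2a+\alpha<\kappa(H)$.

Conversely, suppose that $2a+\alpha<\kappa(H)$. Wait until time $L$, when the state is still deterministic, and then use the time-shifted minimizer in (13). This gives

$$e^{\alpha(T+L)}E|y(T+L)|^2=\frac{e^{(2a+\alpha)(T+L)}y_0^2}{Z(T)},$$

which is at most $\frac12y_0^2$ for large $T$. So (A.1) holds for the system with $A_\alpha$, and Appendix A shows that (4) is $\alpha$-stabilizable. ∎

## E Proof of Theorem 4

For $0<\theta\le1$, let $T_\theta$ multiply kernels by $\theta^{|\sigma|}$. Nelson's theorem [14] states that

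$$\|T_\theta\xi\|_q\le\|\xi\|_p\qquad\text{if }1<p\le q<\infty\text{ and }\theta^2\le\frac{p-1}{q-1}.$$

We apply it to each component of the state.

The operator $T_\theta$ preserves supports of kernels, so it preserves $\mathcal U(\bar h)$. It commutes with time integrals. By (F2),

$$T_\theta\int g\,dw_j=\theta\int T_\theta g\,dw_j.$$

Hence it maps a solution $(y,u)$ of $\Sigma(\lambda)$ to a solution of $\Sigma(\theta\lambda)$ with the same initial state.

Let $p\ge2$. Apply $T_\theta$ with $\theta=(p-1)^{-1/2}$ to a stabilized solution of $\Sigma(\lambda_+)$. The bound $\|T_\theta\xi\|_p\le\|\xi\|_2$ gives the first implication, and $\|\xi\|_2\le\|\xi\|_p$ gives the second.

Let $1<p<2$. The first implication follows from $\|\xi\|_p\le\|\xi\|_2$. For the second, apply $T_\theta$ with $\theta=\sqrt{p-1}$ and use $\|T_\theta\xi\|_2\le\|\xi\|_p$.

For sharpness, consider $dy=ay\,dt+u(b\,dt+dw)$ with $b\ne0$ and no delay. Here $\psi$ in (D.2) is the kernel of $M_T=e^{-bw(T)-b^2T/2}$, so $E[M_Ty(T)]=e^{aT}y_0$. Hölder's inequality gives

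$$\|y(T)\|_p\ge|y_0|\exp\Big[\Big(a-\frac{b^2}{2(p-1)}\Big)T\Big],$$

with equality for $u=-by/(p-1)$. The system is therefore $(p,\alpha)$-stabilizable exactly when $(p-1)(2a+\alpha)<b^2$. By Theorem 3, this is also the exact condition for $\Sigma(\sqrt{p-1})$ to be $\alpha$-stabilizable. ∎
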